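# A MAXIMUM-PRINCIPLE PROOF OF THE CENTRAL PATH SPO REGRET BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of Central Path SPO bounds the regret of a linear-programming decision by the square root of the excess training loss. Its original proof passes to the Fenchel conjugate, computes the Hessian there through the inverse function theorem, and estimates a Bregman divergence by a truncated Taylor integral. We prove the same theorem, with the same hypotheses and constant, without any of these steps. The key inequality compares the gradient of the loss with its value. If it failed, there would be a point where it fails by the largest margin, and a small downhill step would increase that margin.

## 1 INTRODUCTION

In decision-focused learning, a predicted cost is judged by the regret of the decision it produces (Elmachtoub & Grigas, 2022). Central Path SPO (Anonymous, 2027), hereafter CP-SPO, trains an interior policy on a regularized linear objective and reads a cost prediction off the gradient of the regularizer. Its Theorem 1 shows that small excess training loss forces small regret. The only earlier proof we know is the original one. It represents the excess loss as a Bregman divergence, as is usual in calibration theory (Nowak-Vila et al., 2019; Blondel, 2019).

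Another route to calibration, taken by Blondel et al. (2022), is the classical inequality $\|\nabla f\|^2\le 2Lf$ for a nonnegative function on $\mathbb R^d$ with Hessian bounded by $L$ (see Glaeser, 1963). Its usual proof takes a gradient step of size $1/L$. That proof does not apply to CP-SPO: the Hessian bound holds only on part of the domain, and the step may start or end outside that part.

Work on generalized smoothness addresses a similar obstacle. Li et al. (2023, Lemma 3.5) and Tyurin (2025, Corollary 4.6) control a finite step using curvature bounds at up to twice the current gradient norm. Applied directly here, their estimates involve costs of norm up to $3B_C$, whereas the theorem allows only $2B_C$. For convex $(L_0,L_1)$-smooth functions, Rudomanov et al. (2026, Lemma A.4) bound the gradient by running gradient descent with small steps and comparing telescoping sums.

A different tradition proves gradient bounds by examining an auxiliary function at its maximum. This is Bernstein's method for elliptic equations, used for example by Modica (1985). We borrow that idea. It lets us use the Hessian at a single point, with no path to construct or control.

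**Our contribution.** The theorem is due to the authors of CP-SPO, and our contribution is a simpler proof.

- Section 3 reduces the theorem to one calculus lemma and identifies the parts of the original argument that disappear.
- Appendix B gives the complete proof. It invokes no result from the works cited above.

## 2 PROBLEM FORMULATION AND NOTATION

Let $\mathcal Z\subset\mathbb R^d$ be a compact polytope with nonempty interior $\Omega$ and Euclidean diameter $D$. Appendix A covers equality constraints. As in CP-SPO, the regularizer $R$ is $C^2$ on $\Omega$, its Hessian is positive definite, and $\|\nabla R(z)\|\to\infty$ as $z$ approaches $\partial\Omega$. The values of $R$ need not diverge there.

For fixed $\mu>0$, the loss, the smoothed solution and the recovered cost are

$$\ell(z,c)=c^\top z+\mu R(z),\qquad z_\mu^R(c)=\operatorname*{arg\,min}_{z\in\Omega}\ell(z,c),\qquad c_\mu(z)=-\mu\nabla R(z).$$

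The first-order condition for a convex function gives

$$z=z_\mu^R(a)\iff c_\mu(z)=a. \tag{1}$$

Let $(X,C)$ be a random context–cost pair with $\mathbb E\|C\|<\infty$. Write $\bar c(x)=\mathbb E[C\mid X=x]$ and $z_*(x)=z_\mu^R(\bar c(x))$. An *interior policy* is a measurable map $\pi$ from contexts to $\Omega$. It deploys

$$\widehat z(x)\in\operatorname*{arg\,min}_{y\in\mathcal Z}\;c_\mu(\pi(x))^\top y,$$

with ties broken by any measurable rule. Its excess training loss and regret are

$$\mathcal E_\mu=\mathbb E\big[\ell(\pi(X),C)-\ell(z_*(X),C)\big],\qquad \mathcal E=\mathbb E\Big[\bar c(X)^\top\widehat z(X)-\min_{y\in\mathcal Z}\bar c(X)^\top y\Big].$$

## 3 REGRET VIA A MAXIMUM PRINCIPLE

### 3.1 The approach

Fix a context with mean cost $c$, and regard the excess loss as a function of the policy's output:

$$f_c(z)=\ell(z,c)-\ell(z_\mu^R(c),c)\ge0,\qquad \nabla f_c(z)=c-c_\mu(z). \tag{2}$$

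Its gradient is exactly the error in the recovered cost. Regret is at most $D$ times the norm of this error, and it is also at most $D\|c\|$. We therefore need to bound the gradient norm only up to a cap $B\ge\|c\|$.

**The auxiliary function.** Let $L$ bound the Hessian of $f=f_c$ wherever $\|\nabla f\|\le B$, and consider

$$P=\min\{\|\nabla f\|,B\}-\sqrt{2Lf}.$$

By convexity, $P$ attains its maximum at a point where the Hessian bound holds. Move downhill from that point at unit speed. The capped gradient norm falls at rate at most $L$, while the square root falls at rate $L\|\nabla f\|/\sqrt{2Lf}$. If the maximum were positive, the second rate would exceed $L$ and $P$ would increase. Hence $P\le0$.

**Comparison with the original proof.** The inequality $P\le 0$ is Equation (31) of CP-SPO in different notation. That paper reaches it in five steps:

1. It uses Legendre duality to invert $\nabla R$ through the conjugate $R^*$ (its Appendix A).
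2. It applies the inverse function theorem to make the solution map differentiable (its Appendix A).
3. It identifies the excess loss with a dual Bregman divergence (its Equation (28)).
4. It expresses the dual Hessian as an inverse of the primal Hessian (its Equation (29)).
5. It writes the divergence as a Taylor integral, splits the integral and bounds both pieces (its Equation (31)).

We replace all five by the choice of a maximizer and a first-order expansion at that point. We retain the elementary comparison of regret with cost error (its Equation (30)) and the final use of Jensen's inequality.

### 3.2 Theoretical guarantees

**Theorem 1** (Regret bound; Theorem 1 of CP-SPO)**.** *Let $\mu,B_C>0$, and assume $\|\bar c(X)\|\le B_C$ almost surely. Then*

$$\Lambda_\mu=\sup_{\|a\|\le2B_C}\big\|\nabla^2R(z_\mu^R(a))\big\|_{\mathrm{op}}$$

*is finite, and for each interior policy with $\mathcal E_\mu<\infty$,*

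$$\mathcal E\le D\sqrt{2\mu\Lambda_\mu\mathcal E_\mu}.$$

In particular, zero excess loss implies zero regret. As in the original, the recovered costs may be unbounded and the linear programs may have several optima. The theorem rests on the following lemma.

**Lemma 2** (Capped gradient bound)**.** *Let $\Omega\subseteq\mathbb R^d$ be open and convex, and let $f:\Omega\to[0,\infty)$ be a convex $C^2$ function that vanishes at some point. Let $B,L>0$. Suppose that $K=\{z\in\Omega:\|\nabla f(z)\|\le B\}$ is compact and that $\|\nabla^2f\|_{\mathrm{op}}\le L$ on $K$. Then*

$$\min\{\|\nabla f(z)\|,B\}\le\sqrt{2Lf(z)}\qquad\text{for all }z\in\Omega.$$

Appendix B.1 proves the lemma, and Appendix B.2 deduces the theorem.

## 4 CONCLUSION

The CP-SPO regret bound follows from elementary calculus in the decision variable. Since the constant is unchanged, that paper's specialization to the logarithmic barrier carries over as it stands. Its separate Polyak–Łojasiewicz theorem for the soft-radial projection is not treated here.

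Lemma 2 allows singular Hessians. The argument therefore also covers regularizers such as $R(z)=-\log(1-z^4)$ on $(-1,1)$. There the smoothed solutions are well defined, but $R''(0)=0$, so the inverse-Hessian formula of the original proof fails at the origin.

## A MATHEMATICAL SETTING

This appendix checks that the objects in the theorem are well defined, again without duality.

**Equality constraints.** For a lower-dimensional polytope, we follow CP-SPO and use orthonormal coordinates on its affine hull. Each linear objective changes by a constant, which cancels in $\mathcal E$ and in $\mathcal E_\mu$. A one-point polytope has zero regret, so we take $d\ge1$.

**Smoothed solutions.** For any $a$, the function $\|a+\mu\nabla R\|^2$ diverges at the boundary of the bounded set $\Omega$, so it has a minimizer $z\in\Omega$. Its gradient there is $2\mu\nabla^2R(z)\,(a+\mu\nabla R(z))=0$, which forces $a+\mu\nabla R(z)=0$. Thus $z_\mu^R(a)$ exists, and strict convexity makes it unique.

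**Measurability.** By (1), the preimage of a compact set $Q\subset\Omega$ under $z_\mu^R$ is the compact set $c_\mu(Q)$. Hence $z_\mu^R$ is Borel, and $z_*$ is measurable.

## B THEORETICAL RESULTS AND PROOFS

### B.1 Proof of Lemma 2

Set $P=\min\{\|\nabla f\|,B\}-\sqrt{2Lf}$. Since $f\ge0$, its gradient vanishes at each of its zeros.

**The maximum of $P$ is attained in $K$.** If $z\notin K$, the segment from a zero of $f$ to $z$ contains a point $z'$ with $\|\nabla f(z')\|=B$. Convexity gives $f(z')\le f(z)$, so $P(z')\ge P(z)$. A point $w$ that maximizes $P$ over the compact set $K$ therefore maximizes it over all of $\Omega$.

**The maximum is not positive.** Put $s=\|\nabla f(w)\|$ and $r=\sqrt{2Lf(w)}$, so that $P(w)=s-r$. Suppose $s>r$. Then $\nabla f(w)\ne0$, and hence $r>0$. Let $w_t=w-t\,\nabla f(w)/s$. As $t\downarrow0$,

$$\min\{\|\nabla f(w_t)\|,B\}\ge s-Lt+o(t),\qquad \sqrt{2Lf(w_t)}=r-\frac sr\,Lt+o(t).$$

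The first relation uses $\|\nabla^2f(w)\|_{\mathrm{op}}\le L$ and $s\le B$, and the second is the chain rule. Subtracting gives

$$P(w_t)\ge P(w)+\Big(\frac sr-1\Big)Lt+o(t)>P(w)$$

for small $t>0$, a contradiction. Thus $P\le0$ on $\Omega$. ∎

### B.2 Proof of Theorem 1

The set $S=\{z\in\Omega:\|c_\mu(z)\|\le2B_C\}$ is compact, because $\Omega$ is bounded and $\|\nabla R\|$ diverges at its boundary. By (1), $\Lambda_\mu=\max_S\|\nabla^2R\|_{\mathrm{op}}\in(0,\infty)$.

Fix a context $x$ whose mean cost $c=\bar c(x)$ satisfies $\|c\|\le B_C$. By (2) and the triangle inequality, $\{\|\nabla f_c\|\le B_C\}$ is a closed subset of $S$. Lemma 2 therefore applies to $f_c$ with $B=B_C$ and $L=\mu\Lambda_\mu$.

Write $z=\pi(x)$ and $v=\widehat z(x)-y^*$, where $y^*$ minimizes $c^\top y$ over $\mathcal Z$. The regret at $x$ is $c^\top v$, and $\|v\|\le D$. Optimality of $\widehat z(x)$ gives $c_\mu(z)^\top v\le0$, so $c^\top v\le\nabla f_c(z)^\top v$. By Cauchy–Schwarz and the lemma,

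$$c^\top v\le D\min\{\|\nabla f_c(z)\|,B_C\}\le D\sqrt{2\mu\Lambda_\mu f_c(z)}.$$

Since $\ell$ is affine in the cost, conditioning on $X$ gives $\mathcal E_\mu=\mathbb E[f_{\bar c(X)}(\pi(X))]$. Averaging over contexts and using Jensen's inequality,

$$\mathcal E\le D\,\mathbb E\sqrt{2\mu\Lambda_\mu f_{\bar c(X)}(\pi(X))}\le D\sqrt{2\mu\Lambda_\mu\mathcal E_\mu}.\qquad ∎$$
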